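# Limits of robust pricing for airlines with partial information

Claude

*Autonomous unpublished manuscript*

**Abstract** Feng, Zhao and Jiang price air cargo capacity over two periods by a polynomial-time minimax-regret recursion. That recursion lets the airline's price depend on the remaining capacity of an ideal decision-maker, which no airline observes. We study deterministic policies that use only observed demand, when the distribution of a multiplicative demand factor may vary with the history inside a known uncertainty set. Over $T$ periods, the recursion understates their minimax regret by a factor of at most $T$, and this bound is tight. For every fixed horizon, given a fixed number of quantiles or the mean, we achieve the factor 2 in polynomial time, up to an inverse-polynomial additive error. Unless P = NP, no smaller constant works for all horizons: with the median or the mean, every factor below $2-2^{2-T}$ is NP-hard for $T\ge3$. In the two-period model, the factor 1 is attainable with the demand interval alone, whereas with the median $3/2$ is attainable and every factor below $6/5$ is NP-hard.

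**Keywords** Robust pricing · Minimax regret · Partial information · Hardness of approximation

## 1 Introduction

Cargo capacity is sold over a short booking horizon and expires at departure. An airline rarely knows the distribution of spot demand, although it may know a range, a median or a mean. It can then judge a pricing policy by its regret, the expected revenue lost relative to an ideal decision-maker who knows the distribution.

Feng et al. (2021) develop this approach for two periods with $k$ and $n$ candidate prices. They obtain closed forms for the second-period regret and a running time of $O(k^2n^4)$, and they conclude that extra information leaves the pricing problem easy. We ask how far this conclusion extends.

The starting point is their Eq. (4). There, the airline chooses its second price knowing two remaining capacities, its own and the ideal decision-maker's. The latter depends on a price chosen with knowledge of the unknown distribution. A policy that can be executed must use one second price against every first price that the ideal decision-maker might have chosen. Write $V$ for the value of the recursion and $R$ for the minimax regret of deterministic policies that observe only past demand.

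This paper makes four contributions. Throughout, the demand distribution may vary with the history, and price sets may differ between periods. The algorithms treat the horizon and the number of quantiles as constants and allow a small additive error.

First, $V\le R\le TV$ over $T$ periods, and the factor $T$ is tight with three prices per period (Theorem 1). Second, a different algorithm replaces $T$ by 2 (Theorem 2). With two periods and the median or the mean, the factor improves to $3/2$. Third, the median makes the two-period problem NP-hard to approximate within any factor below $6/5$ (Theorem 3). Fourth, if the known quantiles cut the range into $K\ge2$ equally likely cells, every factor below $2-K^{2-T}$ is NP-hard for $T\ge3$ (Theorem 4). The same holds for the mean with $K=2$. Hence 2 is the best constant valid for all horizons, unless P = NP.

Section 2 discusses earlier work, and Sect. 3 compares the two formulations. Sections 4 and 5 give the algorithms and lower bounds, and Sect. 6 concludes. Tables are in Appendix 1 and the longer proofs in Appendix 2.

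## 2 Literature review

Three lines of research bear on our results.

The first is regret-based revenue management. Perakis and Roels (2008) treat the newsvendor with partial information, and Wang and Xiao (2017) study continuous-time price control. Chen et al. (2017) solve a two-period pricing problem with interval demand. The closest work is Feng et al. (2021), who add the median and, under a symmetry assumption, the mean. Their running-time theorem concerns the recursion, so our lower bounds for $R$ do not contradict it.

The second is the complexity of minimax regret. For combinatorial problems with interval costs, the midpoint solution is a 2-approximation (Kasperski and Zieliński 2006). That argument uses a central symmetry which our sets of distributions lack. Mastin et al. (2015) show that randomization can make minimax regret tractable, and our algorithm starts from this idea. Regret minimization is NP-hard in general uncertain Markov decision processes (Xu and Mannor 2009), even under rectangular uncertainty (Engelen et al. 2026). Those reductions are free to design the process. Ours have one capacity, a constant horizon and the same scalar information in every period. To our knowledge, no approximation threshold was known for this pricing model. One reduction uses the hypergraph coloring theorem of Guruswami and Lee (2018).

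The third comes from automata theory. There, games against an unseen optimal run are compared with games in which the opponent displays a run step by step (Filiot et al. 2017; Bagnol and Kuperberg 2018). The recursion of Feng et al. is a stochastic game of the latter kind. The chaining of strategies in the proof of Theorem 1 is familiar from that literature.

## 3 Model

### 3.1 Model setup

An airline sells capacity $c$ over $T$ periods. In period $t$ it chooses a price $p_t$ from a finite set $\Phi_t$ of positive numbers and faces demand $d_t(p_t)\varepsilon_t$. With $D_t=\sum_{s\le t}d_s(p_s)\varepsilon_s$, its revenue is
$$\mathrm{Rev}(p,\varepsilon)=\sum_{t=1}^T p_t\big(\min\{c,D_t\}-\min\{c,D_{t-1}\}\big).$$
The distribution of each factor belongs to a known set $\Psi$. Assumption 1 always holds, together with one of Assumptions 2 and 3.

**Assumption 1** Each $\varepsilon_t$ lies in $[l,u]$, where $0\le l<u$. Each $d_t$ is positive and nonincreasing.

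**Assumption 2 (quantiles)** Points $l=m_0<\dots<m_K=u$ are known. The set $\Psi$ consists of the laws $\frac1K\sum_i F_i$ with $F_i$ supported on the cell $I_i=[m_{i-1},m_i]$.

**Assumption 3 (mean)** The set $\Psi$ consists of the laws on $[l,u]$ with a known mean $\mu\in(l,u)$. In this case we put $K=2$.

In Assumption 2, $K=1$ means that only the interval is known, and $K=2$ adds the median. We take all laws to be finitely supported, which avoids questions of measurability. Write $\mathcal Ef=\sup_{F\in\Psi}E_Ff$. This operator is monotone and subadditive. Under Assumption 2, $\mathcal Ef=\frac1K\sum_i\sup_{I_i}f$.

A *history* is a sequence $h_t=(\varepsilon_1,\dots,\varepsilon_t)$, which the airline can infer from sales as long as capacity remains. A *market* $P$ assigns to every history a law in $\Psi$ for the next factor. A *policy* $\pi$ assigns to every history the next price, and earns $\mathrm{Rev}^\pi$. Define
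$$\mathrm{Reg}(\pi)=\sup_{P,\pi'}E_P\big[\mathrm{Rev}^{\pi'}-\mathrm{Rev}^{\pi}\big],\qquad R=\inf_\pi \mathrm{Reg}(\pi).$$
The *benchmark* $\pi'$ is the ideal decision-maker, who knows the market but not future realizations.

For any bounded function $\lambda$ of $h_T$, backward induction gives
$$\sup_{P,\pi'}E_P[\mathrm{Rev}^{\pi'}-\lambda]=\max_{q_1}\mathcal E_1\cdots\max_{q_T}\mathcal E_T\,[\mathrm{Rev}(q,\varepsilon)-\lambda(\varepsilon)],\tag{1}$$
$$\min_\pi\sup_{P}E_P[\lambda-\mathrm{Rev}^{\pi}]=\min_{p_1}\mathcal E_1\cdots\min_{p_T}\mathcal E_T\,[\lambda(\varepsilon)-\mathrm{Rev}(p,\varepsilon)],\tag{2}$$
where $\mathcal E_t$ acts on $\varepsilon_t$.

### 3.2 Model structure analysis

#### 3.2.1 Pricing with an observable benchmark

The $T$-period form of the recursion of Feng et al. is
$$V=\min_{p_1}\max_{q_1}\mathcal E_1\cdots\min_{p_T}\max_{q_T}\mathcal E_T\,[\mathrm{Rev}(q,\varepsilon)-\mathrm{Rev}(p,\varepsilon)].\tag{3}$$
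For $T=2$, the inner stage is their Eq. (4). We read the continuation term of their Eq. (3) as lying inside the first-period maximum and expectation, since it depends on $q_1$ and on realized demand.

**Theorem 1** *(i) Every instance satisfies $V\le R\le TV$.*

*(ii) Fix $T$, $\delta>0$, and either Assumption 2 with any $K$ or Assumption 3. Some instance with three prices per period has $R>0$ and $R\ge(T-\delta)V$.*

**Proof of (i)** By (1), $\mathrm{Reg}(\pi)$ is expression (3) with each minimum replaced by the price that $\pi$ prescribes. Hence $V\le R$.

Fix minimizers in (3). Given a policy $\pi'$, let $f[\pi']$ be the policy that uses these minimizers while treating the prices of $\pi'$ as $q_1,q_2,\dots$. In every market,
$$E_P[\mathrm{Rev}^{\pi'}-\mathrm{Rev}^{f[\pi']}]\le V.$$
The first $t$ prices of $f[\pi']$ depend on $\pi'$ only through its first $t-1$ prices. Thus the $T$-fold iterate $f^T[\pi']$ is a policy $\pi^0$ that does not depend on $\pi'$. Adding the $T$ inequalities along the iterates gives $\mathrm{Reg}(\pi^0)\le TV$. □

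#### 3.2.2 Pricing on a demand grid

Let $p_{\max}$ and $d_{\max}$ be the largest price and nominal demand. Then $B=Tu\,p_{\max}d_{\max}$ bounds the revenue. Let $\Gamma\subset[l,u]$ be a grid of mesh at most $\gamma(u-l)$ that contains $l$, $u$ and the known quantiles. A subscript $\Gamma$ indicates that all laws are restricted to this grid.

The restricted set of laws is the convex hull of a set $\mathcal F$ of at most $|\Gamma|^K$ laws, each with at most $K$ atoms. For quantiles, take one atom per cell. For the mean, take the laws with at most two atoms.

**Proposition 1** *We have $R_\Gamma\le R$. By rounding its observations, a grid policy $\pi$ extends to a policy with regret at most $\mathrm{Reg}_\Gamma(\pi)+8T\gamma B$.*

## 4 Polynomial algorithm design

Fix $T$ and $K$. An *$\alpha$-scheme* takes an instance with rational data and a tolerance $\eta>0$, and returns a policy with $\mathrm{Reg}(\pi)\le\alpha R+\eta$. Constructing the policy and evaluating it at a rational history must take time polynomial in $B/\eta$ and the input length.

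**Theorem 2** *There is an $\alpha$-scheme with (i) $\alpha=2$ for all fixed $T$ and $K$; (ii) $\alpha=2-1/K$ when $T=2$; (iii) $\alpha=1$ for every fixed $T$ when $K=1$.*

**Proof of (i)** By Proposition 1 with $\gamma=\eta/(8TB)$, it suffices to achieve $2R_\Gamma$ on the grid. We compute the best randomized policy and then use its revenue as a single fixed benchmark.

Describe a randomized policy in sequence form (von Stengel 1996), by variables $x(h_{t-1};p_1,\dots,p_t)\ge0$ with
$$\sum_{p_1}x(h_0;p_1)=1,\qquad \sum_{p_t}x(h_{t-1};p_1,\dots,p_t)=x(h_{t-2};p_1,\dots,p_{t-1})\quad(t\ge2).$$
Put $\lambda_x(h_T)=\sum_p x(h_{T-1};p)\,\mathrm{Rev}(p,h_T)$. Minimize $z(h_0)$ subject to these constraints and
$$z(h_T;q)=\mathrm{Rev}(q,h_T)-\lambda_x(h_T),$$
$$z(h_{t-1};q_1,\dots,q_{t-1})\ge\sum_{\varepsilon}F(\varepsilon)\,z(h_{t-1},\varepsilon;q_1,\dots,q_t)\quad(q_t\in\Phi_t,\ F\in\mathcal F).$$
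This linear program has polynomial size. For fixed $x$, its value is (1) with $\lambda=\lambda_x$. Deterministic policies are feasible, so the optimal $\lambda$ satisfies
$$E_P[\mathrm{Rev}^{\pi'}-\lambda]\le R_\Gamma\quad\text{for all grid markets }P\text{ and all }\pi'.\tag{4}$$

At every history and price prefix, draw the next price independently with the conditional probabilities given by $x$. This expresses $\lambda$ as an average of the revenue functions of deterministic policies. An optimal grid policy $\pi^*$ therefore satisfies $E_P[\lambda-\mathrm{Rev}^{\pi^*}]\le R_\Gamma$ for every $P$.

Now solve (2) on the grid, which takes polynomial time. Its minimizer $\pi$ does at least as well as $\pi^*$, so $E_P[\lambda-\mathrm{Rev}^{\pi}]\le R_\Gamma$ for every $P$. Adding (4) gives $\mathrm{Reg}_\Gamma(\pi)\le2R_\Gamma$. □

## 5 Lower bounds

All our hard instances have $[l,u]=[1-v,1+v]$ for a small $v$, with equal cells or mean 1. Capacity never runs out before the last period.

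### 5.1 Two periods with the median

**Theorem 3** *Let $T=2$, and let the interval and the median be known. Unless P = NP, there is no $\alpha$-scheme with $\alpha<6/5$.*

Against a given first price of the benchmark, regret is the average of a worst case below the median and a worst case above it. The airline can afford a large loss on one side only. Its choice of side acts as a Boolean variable, and each second-period decision acts as a clause.

### 5.2 Longer horizons with quantiles or the mean

We first show that pricing can simulate a simpler game. Let $\Psi^0$ be the uncertainty set on $[-1,1]$ with $K$ equal cells, or with mean zero.

An *additive game* has $T-1$ stages with rational weights $w_t>0$. At stage $t$ the player selects $a_t$ from a subset of $\{0,\dots,n\}$, and then observes $Y_t$, whose law lies in $\Psi^0$. The payoff is $g(a_1,\dots,a_{T-1};S)$, where $S=\sum_t w_tY_t$. Put $\Omega=\max\{1,\sum_tw_t\}$. On $|S|\le\Omega$, we assume that $g$ is computable in polynomial time, bounded in absolute value by $\Lambda\ge1$, and $\Lambda$-Lipschitz in $S$. Regret and its minimax value $R_{\rm game}$ are defined as in Sect. 3.1.

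**Proposition 2** *Fix $T$, let $\xi\in(0,1)$, and put $\delta=1/(40\Lambda)$. An additive game can be converted into a $T$-period pricing instance such that:*

*(a) $R\le\delta(R_{\rm game}+\xi)$;*

*(b) the first $T-1$ decisions of any pricing policy $\pi$ form a game policy with regret at most $\mathrm{Reg}(\pi)/\delta+\xi$.*

*The construction time and $B$ are polynomial in $n$, $\Omega$, $\Lambda$, $1/\xi$ and the input length.*

**Theorem 4** *Fix $T\ge3$, and either Assumption 2 with $K\ge2$ or Assumption 3. Unless P = NP, there is no $\alpha$-scheme with $\alpha<2-K^{2-T}$.*

### 5.3 Results and implications

Table 1 collects the bounds. If P ≠ NP, Theorems 2 and 4 identify 2 as the smallest factor attainable for all fixed horizons, with the median or with the mean. It is also the smallest factor attainable at $T=3$ for all fixed numbers of quantiles.

The two-period threshold is exact if leftover capacity has a salvage value. Let the input include a nonnegative, nondecreasing, continuous piecewise linear salvage function, which need not be concave. In the definition of $B$, let $p_{\max}$ also bound its slopes, and add its maximum to $B$.

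**Corollary 1** *With two periods and such a salvage function, there is a $(2-1/K)$-scheme. For $K\ge2$, no smaller factor is attainable unless P = NP. In particular, the threshold is $3/2$ for the median and for the mean.*

## 6 Conclusion

Letting the airline observe the ideal decision-maker can reduce the computed regret by a factor approaching the number of periods. The recursion therefore gives a lower bound on the regret that an airline can guarantee. For fixed horizons, the factor can be improved to 2, and no smaller constant is attainable for all of them unless P = NP. The difficulty comes from the additional information, since it disappears when only the interval is known.

These are worst-case statements. The hard instances have many prices and narrow demand intervals, and the lower bounds concern deterministic policies.

Several questions remain. Without salvage, the two-period threshold for the median lies between $6/5$ and $3/2$, and we have no two-period lower bound for the mean. We have not treated symmetric distributions, a single distribution shared by all periods, or running times polynomial in $T$.

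## Appendix 1

**Table 1** Approximation factors for fixed $T$ and $K$

| Information | Horizon | Attainable | NP-hard below |
|---|---|---|---|
| Interval only | Any | $1$ | – |
| Median | $T=2$ | $3/2$ | $6/5$ |
| $K\ge2$ cells, or mean ($K=2$) | $T=2$, with salvage | $2-1/K$ | $2-1/K$ |
| $K\ge2$ cells, or mean ($K=2$) | $T\ge3$ | $2$ | $2-K^{2-T}$ |

**Table 2** Values of $\Delta_\sigma(x)-b$ in the proof of Theorem 3

| Type $\sigma$ | Offer $+$: $(x,b)=(\frac12,\frac14)$ | Offer $0$: $(0,0)$ | Offer $-$: $(-\frac12,\frac14)$ |
|---|---|---|---|
| $-1$ | $5/4$ | $1$ | $3/4$ |
| $0$ | $3/4$ | $1$ | $3/4$ |
| $1$ | $3/4$ | $1$ | $5/4$ |

## Appendix 2

Auxiliary notation is local to each proof. A term $A(\varepsilon)$ does not depend on prices, so it cancels from every regret.

### Proof of Theorem 1(ii)

Write $\varepsilon_t=1+vY_t$, with the law of $Y_t$ in $\Psi^0$ (Sect. 5.2), and let $v\to0$ with $T$ and $K$ fixed. For quantiles, put $y_0=1-1/K$ and $\beta=1/(2K)$. For the mean, put $y_0=1/2$ and $\beta=1/3$. Then:

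- every law in $\Psi^0$ has $\Pr(Y\ge y_0-Tv)\le2\beta+O(v)$;
- some law $F^+$ has $\Pr(Y\ge y_0+Tv)\ge2\beta-O(v)$;
- some law $F^-$ has $Y\le y_0-Tv$ surely.

For quantiles, these hold because $y_0$ is interior to the top cell. For the mean, use Markov's inequality for $Y+1$, a law on $\{-1,y_0+Tv\}$, and the point mass at 0.

Index each period's prices by $x\in\{-1,0,1\}$. For $t<T$, the price $\beta+1/(2+x)$ has nominal demand $2+x$. With $H=v^{-2}$, the last-period price $(H+\beta x)/(H+x)$ has nominal demand $H+x$. Demand decreases in price in every period. Set $c=2(T-1)+H(1+vy_0)$.

Let $X=\sum_tx_t$ and $Z=(Y_T-y_0)/v$. Capacity can run out only in period $T$, where $D_T-c=X+Z+O(v)$ and the price is $1+O(v^2)$. Hence
$$\mathrm{Rev}=A(\varepsilon)+\beta X-(X+Z)^++O(v).$$

In (3), let the airline start with $x_1=0$ and thereafter copy the benchmark's previous index. The benchmark's total then differs from the airline's by its own last index. If that index is 0 or 1, the regret is at most $\beta+O(v)$. If it is $-1$, the expected regret is at most $-\beta+\Pr(Z\ge-T)+O(v)\le\beta+O(v)$. Thus $V\le\beta+O(v)$.

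Now take any policy, and fix one law for all periods before $T$. The airline's total $X$ is determined before $Y_T$ is drawn. Under $F^-$, the benchmark with all indices 1 gains $\beta(T-EX)-O(v)$. Under $F^+$, the benchmark with all indices $-1$ gains at least $\beta(T+EX)-O(v)$. Averaging gives $R\ge\beta T-O(v)$. □

### Proof of Proposition 1

Restricting the markets cannot increase regret, so $R_\Gamma\le R$.

Under Assumption 2, round down to $\Gamma$. This maps each cell into itself, so rounded laws remain in $\Psi$. Under Assumption 3 with $\mu\le(l+u)/2$, also round down. The mean falls by at most $\gamma(u-l)$, and mixing in the point mass at $u$ with weight at most $2\gamma$ restores it. If $\mu>(l+u)/2$, round up and use $l$ instead.

Writing $\hat\varepsilon$ for the rounded value, we obtain $\mathcal E[f(\hat\varepsilon)]\le\mathcal E_\Gamma f+4\gamma B$ whenever $|f|\le B$.

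For fixed prices, rounding changes each $D_t$ by at most $T\gamma u\,d_{\max}$, and the revenue by at most $2T\gamma B$. Apply (1) to the extended policy. Rounding in the two revenue terms costs $4T\gamma B$, and replacing the $T$ operators by their grid versions costs another $4T\gamma B$. □

### Proof of Theorem 2(ii) and (iii)

We work on the grid. For (iii), $\mathcal E_\Gamma$ is a maximum. Thus $\mathrm{Reg}_\Gamma(\pi)=\max_h[\lambda(h)-\mathrm{Rev}^\pi(h)]$ with $\lambda(h)=\max_q\mathrm{Rev}(q,h)$, and (2) minimizes this exactly.

For (ii), let an optimal policy use the first price $p$ and the second price $b^*(\varepsilon)$. Put $r=R_\Gamma$ and
$$g_q(\varepsilon,b)=\max_{q_2}\mathcal E_\Gamma\big[\mathrm{Rev}((q,q_2),(\varepsilon,\cdot))-\mathrm{Rev}((p,b),(\varepsilon,\cdot))\big],\qquad \underline g_q(\varepsilon)=\min_b g_q(\varepsilon,b).$$
The policy $(p,b(\cdot))$ has regret $\max_q\max_{F\in\mathcal F}E_F\,g_q(\varepsilon,b(\varepsilon))$. We have $g_p\ge0$. Adding and subtracting the revenue of the price that attains $\underline g_q(\varepsilon)$ gives
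$$g_q(\varepsilon,b)\le\underline g_q(\varepsilon)+g_p(\varepsilon,b).\tag{5}$$

There is a function $G\ge g_p(\cdot,b^*(\cdot))$ with $E_FG\le r$ for all $F\in\mathcal F$. For quantiles, take the maximum of $g_p(\cdot,b^*(\cdot))$ on each cell, using the smaller value at a shared endpoint. For the mean, take a line through two points of its graph that supports its upper concave envelope at $\mu$.

Given $p$, at most $K$ pairs $(\varepsilon,b)$ determine $G$. The number $r$ is determined by $q$, $F$ and at most $K$ prices. We can therefore enumerate polynomially many candidates for $(p,r,G)$.

For each candidate, seek separately at every $\varepsilon$ a price $b(\varepsilon)$ with $g_p(\varepsilon,b(\varepsilon))\le G(\varepsilon)$ and
$$F(\varepsilon)\,g_q(\varepsilon,b(\varepsilon))+\sum_{\varepsilon'\ne\varepsilon}F(\varepsilon')\,\underline g_q(\varepsilon')\le r\quad\text{for all }q\text{ and }F\in\mathcal F.\tag{6}$$
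Return the policy of smallest regret found. For the correct candidate the search succeeds, because $b^*$ qualifies.

Consider the policy found for that candidate. Given $q$ and $F$, choose an atom $\varepsilon_0$ of $F$ that maximizes $F(\varepsilon)G(\varepsilon)$. Apply (6) at $\varepsilon_0$ and (5) at the other atoms:
$$E_F\,g_q(\varepsilon,b(\varepsilon))\le r+\sum_{\varepsilon\ne\varepsilon_0}F(\varepsilon)G(\varepsilon)\le r+(1-1/K)r.\qquad\square$$

### Proof of Theorem 3

We reduce from 3-SAT. Let $\zeta$ be a small constant with $1/\zeta$ an integer. Constants in $O(\zeta)$ are absolute.

**Step 1: the formula.** For each literal $\ell$ and each *type* $\sigma\in\{-1,0,1\}$, introduce a variable $\ell^\sigma$. Replace each clause $\ell_1\vee\ell_2\vee\ell_3$ by $\ell_1^{-1}\vee\ell_2^{0}\vee\ell_3^{1}$. For complementary literals $\ell,\bar\ell$ and $\sigma\ne\sigma'$, add the clauses $\ell^\sigma\vee\bar\ell^{\sigma'}$ and $\neg\ell^\sigma\vee\neg\bar\ell^{\sigma'}$.

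The added clauses force alternating values around a six-cycle, so satisfiability is preserved. Each clause is now all positive or all negative, and its variables have distinct types. Negative clauses have two variables.

Repeat clauses until there are $m$ of each sign. Index the positive ones by $j=1,\dots,m$ and the negative ones by $j=-1,\dots,-m$. Put $z_j=10j$ and $w=10m+10$.

**Step 2: assigning offers to variables.** For $Y\in[-1,1]$ with median zero, let $\Delta_\sigma(x)=\mathcal E[\sigma Y+|Y-x|]$. Maximizing on each half gives
$$\Delta_{\pm1}(x)=\tfrac12\big(1+|x|+|1\mp x|\big),\qquad \Delta_0(x)=\tfrac12+\max\{|x|,\tfrac12\}.$$
In particular, $\Delta_\sigma(x)\ge\max\{1,|x|\}$. Assign the offers of Table 2 to the variables of each clause as follows:

- with three variables, types $-1,0,1$ receive offers $+,0,-$;
- with two variables, one of type $-1$, that variable receives $+$ and the other receives $0$;
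- with two variables of types $0$ and $1$, they receive $0$ and $-$.

Among the offers used by a clause, a variable's own offer has the largest entry in its row, by at least $1/4$. For a variable $q$ of clause $j$, let $e_{qj}$ be $3/4$ minus that entry. Thus $e_{qj}\in\{-\frac12,-\frac14\}$.

**Step 3: the instance.** Set $c=w+1$, and write $\varepsilon_1=1-vz/w$ and $\varepsilon_2=1+vY$. The two first-period cells are $z\in[-w,0]$ and $z\in[0,w]$.

Suppose there are $n$ variables, and let $\sigma_q$ be the type of $q$. Choose numbers $s_q\in(0,2)$ within $\zeta$ of $1+\sigma_q$, at distance at least $\zeta/(n+1)$ from one another and from 0 and 2. Put $\kappa_q=\tau s_q^2$, where $\tau\le1/8$ is fixed below. Add a *safe* index $*$ with $s_*=2$ and $\kappa_*=1$.

Each index $o$ has a first-period price $(H-s_o)/(c-\kappa_o)$ with nominal demand $c-\kappa_o$. Take $H>2c/\min_{o\ne o'}|\kappa_o-\kappa_{o'}|$, so that demand decreases in price. The remaining capacity is
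$$c_o(z)=\kappa_o+(c-\kappa_o)vz/w,$$
which lies in $[\kappa_o/2,2\kappa_o]$ for small $v$.

Describe a second-period *offer* by its price $p$ and its rate $Q=p\,d_2(p)$. It earns $\mathrm{Rev}_2=\min\{p\,c_o(z),Q\varepsilon_2\}$. Each index has a family of offers, and $\Phi_2$ is the union of these families.

- The safe family has offers $(y,b)$ with price $2+v(b-y)$ and rate $2+v(b+y)$. The *plain* offers have $b=0$ and $y\in\zeta\mathbb Z\cap[-w,w]$. The *special* offers are $(z_j-\frac12,\frac14)$ if clause $j$ uses $+$, and $(z_j+\frac12,\frac14)$ if it uses $-$. Offer $0$ of clause $j$ is $(z_j,0)$.
- The family of $q$ has an offer $(q,j)$ for each clause $j$ containing $q$. Its rate is $Q=s_q+v\big(e_{qj}+z_j+(2-s_q)z_j/w\big)$, and its price is $(1+v)Q/c_q(z_j)$.

If an offer has price and demand no larger than those of another offer, delete it. Either player can substitute the other offer without loss, so the bounds below are unaffected. After these deletions, Assumption 1 holds.

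**Step 4: the payoffs.** Regret equals $v$ times the regret measured in
$$U=\frac{\mathrm{Rev}-H\varepsilon_1}{v}-Y-z-\frac{2z}{w}=\frac{\mathrm{Rev}_2-s_o}{v}-Y-\Big(1+\frac{2-s_o}{w}\Big)z.$$
We choose $\tau$ and then $v$ inverse-polynomially small, so that the following four facts hold.

(A) *After the safe price, offer $(y,b)$ gives $U=b-|Y-x|+O(\zeta)$, where $x=z-y$.* Indeed, $c_*(z)=1+vz$, so $\mathrm{Rev}_2=2+v\big(b+\min\{2z-y,\,y+2Y\}\big)+O(v^2w^2)$.

(B) *After price $q$, offer $(q,j)$ gives $U\le e_{qj}+\sigma_qY-(z-z_j)+O(\zeta)$ for $z\ge z_j-\zeta$, with equality up to $O(\zeta)$ at $z=z_j$.* Indeed, $\mathrm{Rev}_2\le Q\varepsilon_2$, with equality at $z_j$. Substituting $Q\varepsilon_2$ in $U$ gives
$$e_{qj}+(s_q-1)Y-\big(1+(2-s_q)/w\big)(z-z_j)+O(vw).$$

(C) *In the situation of (B), $U\le-10$ for $z<z_j-\zeta$.* Here $c_q(z)/c_q(z_j)\le1-v\zeta/(2\kappa_q)$ and $Q\ge s_q/2$. Hence $U\le O(w)-\zeta/(8\tau)$, and we choose $\tau$ accordingly.

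(D) *After price $o$, an offer of a different family $o'$ gives $U\le-10$.* Up to $v$ times a polynomial, its revenue is at most $\min\{s_{o'},\kappa_os_{o'}/\kappa_{o'}\}$. This is below $s_o$ by an inverse-polynomial amount. If $s_{o'}<s_o$, use the first term. Otherwise, the second term equals $s_o^2/s_{o'}$ or $2\tau s_o^2\le s_o/2$. Dividing by a small $v$ proves the claim.

The number of offers, $B$ and $1/v$ are all polynomially bounded.

**Step 5: a satisfiable formula has $R\le v(5/8+O(\zeta))$.** Fix a satisfying assignment, and let $q_j$ be a variable that satisfies clause $j$. The airline starts with the safe price. If $z$ lies in the *window* $[z_j-\zeta,z_j+\frac14]$, it uses the offer assigned to $q_j$ in clause $j$. Elsewhere it uses a plain offer with $|x|\le\zeta$. Its payoff is always at least $-2$, so we can ignore benchmark offers covered by (C) and (D). We bound the second-period worst case at each $z$, omitting $O(\zeta)$ terms.

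*Case 1: the benchmark starts with the safe price.* A median minimizes mean absolute deviation, so $E|Y-x|\le|x|+E|Y-x'|$ for every $x'$. By (A), the regret against an offer with parameters $(x',b')$ is at most $b'-b+|x|$.

If the airline's offer is plain, then $|x|\le1/4$ and this bound is at most $1/2$. If it is special, then $|x|\le3/4$. The bound is then at most $3/4$, and at most $1/2$ against a plain offer.

A negative clause has only one special offer, and the special offers of other clauses have $|x'|\ge9$ and earn less than the airline. The regret is therefore at most $1/2$ for $z\le0$ and at most $3/4$ for $z\ge0$.

*Case 2: the benchmark starts with $q$ and uses $(q,j)$, where $z\ge z_j-\zeta$.* For a fixed safe offer, $z+b-|Y-(z-y)|$ is nondecreasing and 2-Lipschitz in $z$. By (B), the regret in window $j$ is therefore bounded by its value at $z_j$. That value is $3/4$ if $q=q_j$, and at most $1/2$ otherwise.

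Outside all windows, $z>z_j+1/4$, and the regret is at most $e_{qj}+1-1/4\le1/2$. In a later window, $z-z_j\ge9$, and the regret is negative.

A true variable equals $q_j$ only for positive clauses, and a false variable only for negative clauses. So in both cases, one cell contributes at most $3/4$ and the other at most $1/2$. The average is $5/8$.

**Step 6: a policy with regret below $v(3/4-C\zeta)$ yields a satisfying assignment.** Here $C$ is a large constant. The policy must start with the safe price. Otherwise, in the market with $z=Y=0$ surely, (B)–(D) give $U\le-9$, whereas the safe price and offer $(0,0)$ give $U=O(\zeta)$.

Evaluate the policy at each $z_j$. If it uses a special offer of clause $j$, *charge* the variable assigned to that offer. Otherwise, charge the variable assigned to offer $0$. In the latter case, the policy uses a plain offer, a special offer with $|x|\ge9$, or an offer covered by (D). The first two have $\Delta_\sigma(x)-b\ge1$. In every case, the benchmark that starts with the charged variable $q$ and uses $(q,j)$ gains at least $3/4-O(\zeta)$ at $z_j$, under a suitable second-period law.

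If one variable were charged at both a positive and a negative clause, the market with mass $1/2$ on each of these two points would violate the regret bound. So declare a variable true exactly when it is charged at a positive clause. Every clause is then satisfied by its charged variable.

Finally, let $\alpha<6/5$, choose $\zeta$ small enough, and run an $\alpha$-scheme with $\eta=v\zeta$. By Steps 5 and 6, it finds a satisfying assignment in polynomial time whenever one exists. □

### Proof of Proposition 2

Encode action $a_t$ by $x_t=3\Omega(n+1)^{t-1}a_t$. Put $Z=\sum_tx_t+S$ and $L=3\Omega(n+1)^{T-1}$, so that $|Z|\le L$ and $\sum_tx_t\le L$. Different action sequences place $Z$ in intervals at least one unit apart. By linear interpolation across the gaps, $g=\hat g(Z)$ for a $2\Lambda$-Lipschitz function $\hat g$ on $\mathbb R$ with $|\hat g|\le\Lambda$.

Let $v=\delta\xi/(20L)$, $\varepsilon_t=1+vY_t$ and $c=3L+\sum_tw_t/v$. For $t<T$, action $a_t$ becomes the price $1+w_t/(vd)$ with nominal demand $d=w_t/v+x_t$. Demand decreases in price. The capacity left for period $T$ is
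$$y_0=3L-Z-v\sum_tx_tY_t\in[L,5L],$$
and the revenue so far is $c-y_0+\sum_tw_t\varepsilon_t/v$.

On $[L,5L]$, define $W(y)=y+L+\delta\hat g(3L-y)$. Its slopes lie in $[0.95,1.05]$, and $0<W\le7L$. Also, $W(y)/y$ is strictly decreasing, because $yW'-W\le L/4-L+1/40<0$ almost everywhere. In period $T$, offer the price $W(y)/y$ with nominal demand $y$, for $y$ in a grid of $[L,5L]$ with mesh at most $vL$.

By these two monotonicity properties, every last price earns at most $(1+v)W(y_0)$. The largest grid point $y\le y_0$ earns at least $(1-v)W(y)\ge W(y_0)-9vL$. Since $\delta\hat g(3L-y_0)$ is within $vL/20$ of $\delta g$,
$$\mathrm{Rev}=A(\varepsilon)+\delta g+\mathrm{err}.$$
Here $\mathrm{err}\le10vL$ always, and $\mathrm{err}\ge-10vL$ for the last price just described. Giving that price to the airline proves (a), and giving it to the benchmark proves (b), because $20vL=\delta\xi$. All prices are at most 3, and all nominal demands are polynomially bounded. □

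### Proof of Theorem 4

Put $s=T-2$ and $N=K^s$. We use the following consequence of the main theorem of Guruswami and Lee (2018).

*For every fixed $N\ge2$, it is NP-hard to distinguish two kinds of $2N$-uniform hypergraphs: those with an $N$-coloring in which every edge contains all $N$ colors, and those in which every $N$-coloring leaves some edge monochromatic.*

Take such a hypergraph, with vertices $1,\dots,n$ and edges $e_1,\dots,e_m$. Let $\xi\le1/4$ be a small constant. Constants in $O(\xi)$ depend only on $K$ and $T$.

**Step 1: the game.** Put $w_t=K^t/2$ for $t\le s$, and $w_{s+1}=\omega=\xi/(6m)$. Let $Y_1^*,\dots,Y_s^*$ be independent. For quantiles, each is the upper endpoint of a uniformly random cell. For the mean, each is a fair sign. Then $S^*=\sum_{t\le s}w_tY_t^*$ is uniform on $N$ points $\theta_1,\dots,\theta_N$ that are at least one unit apart. Define
$$\psi(S)=5(S-ES^*)\ \text{ for quantiles},\qquad \psi(S)=5\big(S^2-E[(S^*)^2]\big)\ \text{ for the mean}.$$

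The intervals of radius $\omega$ centered at $\theta_i\pm5\omega k$ are the *blocks* of color $i$ and edge $e_k$. They lie within $\xi$ of $\theta_i$, and any two blocks are more than $2\omega$ apart.

Choose piecewise linear functions $f_1,\dots,f_n:[-1,1]\to[0,1]$ with slopes $O(n)$ and disjoint supports inside $(-1,1)$. Require each to equal 1 at an interior point of each of the $K$ equal subintervals of $[-1,1]$. For every $q$, some law in $\Psi^0$ then has $f_q(Y)=1$ surely.

At stage 1, the player either *waits* or *bets* on a vertex $q$. At stage $s+1$, the player picks a vertex $a$. The other stages have a single action. If $S$ lies in a block of edge $e$ with center $\theta$, put $Y=(S-\theta)/\omega$ and
$$g(\text{wait},a;S)=\mathbf 1\{a\in e\}\sum_{j\ne a}f_j(Y),$$
$$g(q,a;S)=\mathbf 1\{q\in e\}f_q(Y)+1-\frac1N+\psi(S).$$
Outside the blocks, omit the terms containing $f$. This is an additive game with polynomially bounded $\Lambda$.

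**Step 2: no market can profitably favor one color.** We claim that, for every market and every $i$,
$$E\big[\psi(S)+\mathbf 1\{|S-\theta_i|\le\xi\}\big]\le\frac1N+O(\xi).\tag{7}$$
Let $S'=\sum_{t\le s}w_tY_t$, so that $|S-S'|\le\omega$. We couple $S'$ with $S^*$.

For quantiles, generate $Y_t$ by first drawing its cell uniformly, and let $Y_t^*$ be that cell's upper endpoint. Then $S'\le S^*$ and $E\psi(S')=-5E|S^*-S'|$.

For the mean, after $Y_t$ is drawn, draw a sign $Y_t^*$ with conditional mean $Y_t$. These signs are independent and fair. Both $Y_t$ and $Y_t^*-Y_t$ are martingale differences, so
$$E(S^*-S')^2=\sum_{t\le s}w_t^2E(1-Y_t^2)=E[(S^*)^2]-E[(S')^2].$$
Hence $E\psi(S')=-5E(S^*-S')^2$.

In both cases, $E\psi(S')\le-\Pr(|S^*-S'|\ge1/2)$. If $|S-\theta_i|\le\xi$, then either $S^*=\theta_i$ or $|S^*-S'|\ge1/2$. Since $\psi(S)=\psi(S')+O(\xi)$, inequality (7) follows.

**Step 3: the first kind of hypergraph has $R_{\rm game}\le1+O(\xi)$.** Let $\chi$ be a coloring in which every edge contains all colors. The player waits. After $s$ stages, at most one block is reachable. If it has color $i$ and edge $e$, the player picks $a\in e$ with $\chi(a)=i$. If none is reachable, the pick is arbitrary.

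Waiting pays between 0 and 1, so a waiting benchmark gains at most 1. Consider a benchmark that bets on $q$. Its $f$-term can exceed the player's payoff only if $S$ is in the reachable block and $a=q$. That block then has color $\chi(q)$. The benchmark therefore gains at most
$$1-\frac1N+\psi(S)+\mathbf 1\{|S-\theta_{\chi(q)}|\le\xi\},$$
whose expectation is at most $1+O(\xi)$ by (7).

**Step 4: a policy with regret below $2-1/N-C\xi$ yields an $N$-coloring without a monochromatic edge.** Here $C$ is a large constant. The policy must wait. To see this, use the lower endpoints of the cells, or the point mass at zero under the mean constraint. Then $E\psi(S)\le-5+O(\xi)$, so betting loses at least $3-O(\xi)$ to waiting.

For each $i$ and $k$, take the sequence $(Y_1^*,\dots,Y_s^*)$ that gives $\theta_i$, and move its last entry by $5\omega k/w_s$. Move it downward for quantiles, which keeps it in its cell, and toward zero for the mean. At this history, $S'$ is the center of a block of color $i$ and edge $e_k$. Let $a_{ik}$ be the policy's pick there, and put
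$$C_i=\{q:\ q\in e_k\text{ and }a_{ik}\notin e_k\setminus\{q\}\text{ for some }k\}.$$
Each $C_i$ meets every edge.

Suppose some $q$ lies in every $C_i$, with witnesses $k_i$. Consider the following market.

- In the first $s-1$ stages, use the law of $Y_t^*$.
- In stage $s$, use the $K$ moved values that correspond to the pairs $(i,k_i)$ compatible with the history. Give them equal weights for quantiles. For the mean, use the mean-zero weights, which are $1/2+O(\xi)$.
- In stage $s+1$, use a law with $f_q(Y)=1$ surely.

The policy earns 0, and $E\psi(S)\ge-O(\xi)$. Betting on $q$ earns at least $2-1/N-O(\xi)$, which contradicts the regret bound.

We can therefore give each vertex $q$ a color $i$ with $q\notin C_i$. An edge entirely of color $i$ would miss $C_i$, so no edge is monochromatic.

Finally, let $\alpha<2-1/N$ and choose $\xi$ small enough. Apply Proposition 2, and run an $\alpha$-scheme with $\eta=\delta\xi$. On a hypergraph of the first kind, it yields a game policy with regret at most $\alpha+O(\xi)$. Step 4 then produces a coloring without a monochromatic edge from $Nm$ evaluations of the policy. A hypergraph of the second kind has no such coloring, so the two kinds are distinguished in polynomial time. □

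### Proof of Corollary 1

The proofs of Proposition 1 and Theorem 2(ii) use only that revenue is computable, bounded and Lipschitz in $\varepsilon$. They apply with the enlarged $B$ and a larger absolute constant in Proposition 1.

For the lower bound, take the instance of Theorem 4 with $T=3$, so that $N=K$. Replace its third period by the salvage function that linearly interpolates $W$ on the grid of Proposition 2, extended by constants outside $[L,5L]$. This function is within $2vL$ of $W$ on $[L,5L]$. Hence Proposition 2 and the proof of Theorem 4 apply unchanged. □

## References

Bagnol, M., & Kuperberg, D. (2018). Büchi good-for-games automata are efficiently recognizable. In *Proceedings of FSTTCS 2018*.

Chen, Z.-L., Hall, N. G., & Kellerer, H. (2017). Dynamic pricing to minimize maximum regret. *Production and Operations Management*, 26(1), 47–63.

Engelen, K., Junges, S., Pérez, G. A., & Suilen, M. (2026). Adaptive policy portfolios for robust Markov decision processes. arXiv:2608.17929.

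Feng, B., Zhao, J., & Jiang, Z. (2021). Robust pricing for airlines with partial information. *Annals of Operations Research*, 310(1), 49–87.

Filiot, E., Jecker, I., Lhote, N., Pérez, G. A., & Raskin, J.-F. (2017). On delay and regret determinization of max-plus automata. arXiv:1701.02903.

Guruswami, V., & Lee, E. (2018). Strong inapproximability results on balanced rainbow-colorable hypergraphs. *Combinatorica*, 38(3), 547–599.

Kasperski, A., & Zieliński, P. (2006). An approximation algorithm for interval data minmax regret combinatorial optimization problems. *Information Processing Letters*, 97(5), 177–180.

Mastin, A., Jaillet, P., & Chin, S. (2015). Randomized minmax regret for combinatorial optimization under uncertainty. In *Proceedings of ISAAC 2015*.

Perakis, G., & Roels, G. (2008). Regret in the newsvendor model with partial information. *Operations Research*, 56(1), 188–203.

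von Stengel, B. (1996). Efficient computation of behavior strategies. *Games and Economic Behavior*, 14(2), 220–246.

Wang, J., & Xiao, B. (2017). A minmax regret price control model for managing perishable products with uncertain parameters. *European Journal of Operational Research*, 258(2), 652–663.

Xu, H., & Mannor, S. (2009). Parametric regret in uncertain Markov decision processes. In *Proceedings of the 48th IEEE Conference on Decision and Control*.
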